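\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\sN}{{}^*\mathbb{N}}
\newcommand{\sZ}{{}^*\mathbb{Z}}
\newcommand{\sQ}{{}^*\mathbb{Q}}
\newcommand{\unif}{\stackrel{?}{=}}

\begin{document}

\title{Deciding Schematic Unification for Nested Linear Loops with One Parameter and Finitely Many Unknowns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Schematic unification asks whether all members of a recursively defined sequence of first-order problems are unifiable. We study terms built from arbitrarily nested loops, where the body of a loop may depend on its counter and may call other loops with polynomial bounds. The loops are linear: each step uses the result of the preceding step exactly once. For one numeric parameter and finitely many unknowns we solve the problem completely. The set of unifiable instances is effectively ultimately periodic. On each residue class of unifiable instances, the most general unifiers are eventually given by one computable substitution schema, which calls the loops of the input with polynomial arguments. With several parameters, finitely many schemata still describe all most general unifiers, but unifiability of all instances is undecidable. It is also undecidable with one parameter if the unknowns may form an indexed variable class. The main tool is a theorem of Fine--Wilf type for nested loops.
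\end{abstract}

\section{Introduction}

A proof by induction can be represented as a recursively defined sequence of first-order proofs. To analyse such a sequence by resolution, one has to unify terms which depend on the induction parameter. Cerna, Leitsch and Lolic~\cite{CLL} describe these terms by primitive recursion, and they formulate open problems about their unification in~\cite{CLLunif}. Proof analysis needs a test for the unifiability of all instances. It also needs a finite description of the unifiers, since these carry the mathematical content extracted from the proof. Leitsch and Lolic~\cite{LL} give a unification algorithm for their resolution schemata, and show that unifiability is undecidable in their full language, which contains all primitive recursive functions.

Cerna~\cite{Cerna} isolates the case of a single recursion, called a \emph{loop}. For a loop and a fixed term he gives sufficient conditions under which a long initial segment of the sequence determines the rest. His later algorithm~\cite{Cerna2} treats more general problems and is complete under a stability assumption. In both papers the recursion step is a fixed term up to a shift of variable indices, and the method is to find a recurring subproblem. The language of~\cite{CLL,LL} has a further source of difficulty: a step may call other loops and pass its counter to them. The steps then grow with the counter, and two quite differently organized recursions may produce the same term. We address this nesting.

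The established term schematizations, namely terms with integer exponents~\cite{Comon}, R-terms~\cite{Salzer} and primal grammars~\cite{HG}, have unification algorithms based on linear Diophantine equations. They do not cover our problem, whose solvability can depend on nonlinear polynomials. On the other hand, some of them allow several recursive calls in one step, which we do not. Nested products with index-dependent factors occur in Smith's description of morphic words of polynomial growth~\cite{Smith} and in polyregular functions~\cite{Boj}. Unification requires more than an equality test for such objects: one must find and describe the place where two of them differ.

We consider linear loops, nested to any depth, and finitely many unknowns, each of which may occur unboundedly often. For one parameter we show that unifiability is decidable and that the most general unifiers can be computed as schemata over the input's own loop symbols (Theorem~\ref{main}). In particular, a computable initial segment decides the whole sequence. To our knowledge, no decision procedure was known for this class. For any number of parameters, finitely many schemata contain all most general unifiers, and a proposed unifier can be checked (Theorem~\ref{several}). Decidability of unifiability is lost with several parameters, and also with a whole class of indexed unknowns (Proposition~\ref{limits}). Indexed variables are unknowns in~\cite{Cerna}, so our theorems do not decide the semiloop conjecture stated there.

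Several ideas come from earlier work. Running Robinson's algorithm on succinct terms by locating a first difference is the method of Gasc\'on, Godoy and Schmidt-Schau{\ss}~\cite{GGS}. Words with polynomial exponents go back to Lyndon~\cite{Lyndon}, and their common prefixes are studied through non-Archimedean words in~\cite{MRS}. There the repeated factor is independent of the counter, so that overlaps are controlled by periodicity~\cite{FW}. Our main task is to control overlaps without periodicity. We use Hilbert's basis theorem in the manner of proofs of Ehrenfeucht's conjecture~\cite{AL}.

\section{Preliminaries}

We assume the basic notions of first-order unification, including most general unifiers (m.g.u.'s)~\cite{BS}. A \emph{context} is a term with exactly one occurrence of the hole $\Box$. We use postfix notation: $tC$ and $DC$ result from putting the term $t$, or the context $D$, into the hole of $C$. A \emph{letter} is a context $f(t_1,\dots,\Box,\dots,t_k)$, and the $t_i$ are its \emph{side terms}. Contexts form the free monoid on the infinite set of letters. Note that the \emph{last} letter of a context is the one at its root.

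We embed this monoid in the free group on the letters, and extend the length $|C|$ to a homomorphism into $\mathbb Z$. Group elements are vertices of the Cayley tree. A context $C$ \emph{placed at} $u$ is the path from $u$ to $uC$.

For a field $K$ of characteristic $0$, let $M_K$ be the group of power series with constant term $1$ in noncommuting indeterminates $X_a$. Magnus' theorem states that $a\mapsto 1+X_a$ embeds the free group on the symbols $a$ into $M_K$~\cite{MKS}.

The proofs, though not the algorithms, use a nonprincipal ultrapower with index set $\N$~\cite{Gold}. Its numbers form $\sN\subset\sZ\subset\sQ$. We use transfer, overspill, underspill, and \emph{saturation} in the following form: an internal set covered by countably many internal sets is covered by finitely many of them. We write $x=O(y)$ if $x/y$ is finite and $x=o(y)$ if it is infinitesimal. If $x=O(y)$ and $y=O(x)$, then $x$ is \emph{comparable} to $y$. Polynomials have standard degree, and $c,d,h$ denote standard natural numbers. An infinite interval of $\sN$ is uncountable, so it contains an element transcendental over any given countable subfield of $\sQ$.

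\section{Nested Loops and Unification}

\begin{definition}
A \emph{schematic term} has the form $aC$, where $a$ is a variable or a constant and $C$ is a schematic context. A \emph{schematic context} is a finite product of letters with schematic side terms and of \emph{calls} $F(\bar t;\bar p;m)$. Here $\bar t$ are schematic terms and $\bar p,m$ are numeric arguments. The \emph{loop symbols} $F$ come from a finite list of definitions
\begin{align*}
F(\bar y;\bar p;0)&=\Box,\\
F(\bar y;\bar p;m+1)&=F(\bar y;\bar p;m)\,B_F(\bar y;\bar p,m).
\end{align*}
The \emph{body} $B_F$ is a schematic context which calls only earlier symbols and has no variables other than $\bar y$. Its numeric arguments are polynomials in $\bar p,m$ with coefficients in $\N$.
\end{definition}

Thus $tF(\bar y;\bar p;m)$ is defined by primitive recursion with base $t$, and the recursion variable occurs exactly once in the evaluated step. We write $f(t_1,\dots,t_k)$ for $t_1f(\Box,t_2,\dots,t_k)$, and $\mathsf g^m$ for the loop with body $\mathsf g(\Box)$.

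\begin{definition}
A \emph{schematic unification problem} is an equation $s\unif t$ between schematic terms whose numeric arguments are polynomials over $\N$ in \emph{parameters} $\bar n$. Its finitely many variables are the \emph{unknowns}. Each value of $\bar n$ gives a first-order \emph{instance}. A \emph{substitution schema} maps the unknowns to schematic terms whose numeric arguments are rational functions of $\bar n$. It is defined where all these arguments take values in $\N$.
\end{definition}

An indexed variable $x_p$ can be written as $\mathsf x(\mathsf a\mathsf g^p)$, with a new function symbol $\mathsf x$ and a constant $\mathsf a$. It then behaves as a constant. With this convention, the extensions of a loop term of~\cite{Cerna} with one occurrence of the recursion variable are the instances of a single call.

\begin{example}\label{squares}
Put $\ell_j=\mathsf h(\mathsf a\mathsf g^j,\Box)$. Let $\mathsf L(p;m)$ have the body $\ell_{p+m}$, and let $\mathsf S(m)$ have the body $\mathsf L(m^2;2m+1)$. Then $\mathsf S(m)=\ell_0\cdots\ell_{m^2-1}$. The problem
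$$\mathsf a\,\mathsf S(n+1)\unif x\,\mathsf L(n+1;n^2+n)$$
has the m.g.u.\ $x\mapsto\mathsf a\,\mathsf L(0;n+1)$. This subterm of the left side ends in iteration $\lfloor\sqrt{n+1}\rfloor$ of $\mathsf S$. Unfolding the definitions therefore does not lead to a polynomial description of it. One first has to recognize $\mathsf S$ as a regrouping of $\mathsf L$.
\end{example}

\begin{proposition}\label{limits}
It is undecidable whether all instances are unifiable in each of the following cases:
\begin{itemize}
\item[(a)] there are several parameters and one unknown;
\item[(b)] there is one parameter, and the variables $x_0,x_1,\dots$ of one class are admitted as unknowns, even if each occurs at most once and one side is ground.
\end{itemize}
\end{proposition}
\begin{proof}
It is undecidable whether an integer polynomial $D$ has a zero in $\N^d$~\cite{Mat}. Write $D=D_+-D_-$ with $D_\pm$ over $\N$, and put $P=2D_+D_-+1$ and $Q=D_+^2+D_-^2$. Then $x\mathsf g^{P(\bar n)}\unif\mathsf a\mathsf g^{Q(\bar n)}$ is unifiable iff $P(\bar n)\le Q(\bar n)$, that is, iff $D(\bar n)\neq0$. This proves (a).

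For (b), apply $d$ nested loops over $i_1,\dots,i_d<n$ to $\mathsf a$ on both sides. Use the innermost bodies $\mathsf h(x_e\mathsf g^{P(\bar\imath)},\Box)$ and $\mathsf h(\mathsf a\mathsf g^{Q(\bar\imath)},\Box)$, where $e=\sum_j i_jn^{j-1}$. Instance $n$ is unifiable iff $D$ has no zero with all coordinates below $n$.
\end{proof}

Our algorithm will search for derivations in a small calculus. In it, numeric arguments are arbitrary elements of a field $K$ of characteristic $0$, and contexts may be formally inverted.

\begin{definition}
The relations $\approx_K$ are the least congruences satisfying the laws of a group of contexts acting on terms, together with:
\begin{itemize}
\item[(D1)] $t_e\,f(t_1,\dots,\Box,\dots,t_k)\approx f(t_1,\dots,t_k)$, where the hole is in position $e$;
\item[(D2)] the defining equations of the loops, for all arguments;
\item[(D3)] if $\Phi(y)$ is a context with numeric arguments in $K[y]$ and $\Phi(y+1)\approx_{K(y)}\Phi(y)$, then $\Phi(a)\approx_K\Phi(b)$ for all $a,b\in K$.
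\end{itemize}
In (D3), $y$ is transcendental over $K$. We usually omit the subscript.
\end{definition}

For $K=\Q(\bar n)$, derivations use only rational function fields over $\Q$. Hence $\approx_K$ is recursively enumerable.

Encode a term by its prefix notation, and a context by the pair $(L,R)$ of strings to the left and right of the hole. Map these strings into $M_\Q$. The resulting series determine the term or context. The pair $(L,R)$ acts on series by $w\mapsto LwR$, which is a bijection.

\begin{lemma}\label{sound}
Every coefficient of the series of a schematic term or context is a polynomial over $\Q$ in the numeric arguments and in the coefficients of the series assigned to the variables. Lengths of contexts, and numbers of occurrences of variables, are polynomials in the numeric arguments. If these polynomials are used to interpret expressions over $K$, then $\approx_K$ is sound under every assignment of elements of $M_K$ to the variables.
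\end{lemma}
\begin{proof}
Use induction along the list of definitions. For a call we have $L(m+1)=L_B(m)L(m)$. The coefficient of a monomial in $L(m+1)-L(m)$ involves only coefficients of $L_B(m)$ and coefficients of shorter monomials in $L(m)$. By induction on the monomial it is a polynomial, and so is its sum over $m$. The same argument applies to $R$ and to lengths. The number of occurrences of $x$ is the coefficient of $X_x$. The laws (D1) and (D2) hold as polynomial identities. Rule (D3) is sound because a polynomial with period $1$ is constant.
\end{proof}

\begin{lemma}[Identity principle]\label{identity}
Consider an equation in the free group between products of schematic contexts and their inverses. Let its numeric arguments be polynomials in $\bar k$ over a subfield $K\subseteq\sQ$. Suppose it holds at a point that is algebraically independent over $K$, or that $\bar k$ is one variable and it holds at infinitely many points. Then it holds wherever all its numeric arguments lie in $\sN$.
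\end{lemma}
\begin{proof}
First treat the numeric arguments as independent variables $\bar z$ over $\N$, and write the equation as $U(\bar z)=1$. Let $\varphi_1,\dots,\varphi_N$ be polynomials in the coefficients of the series of a letter. Consider the homomorphism into $M_\Q$ which sends each letter $a$ to $1+\sum_j\varphi_j(a)X_j$. As in Lemma~\ref{sound}, the coefficients of the image of $U(\bar z)$ are polynomials in $\bar z$.

If $U(\bar z)\ne1$ involves the distinct letters $a_1,\dots,a_N$, interpolation gives $\varphi_j$ with $\varphi_j(a_l)=\delta_{jl}$. The image is then not $1$, by Magnus' theorem. So $U(\bar z)=1$ iff a certain set of polynomials vanishes at $\bar z$. By Hilbert's basis theorem finitely many suffice, and by transfer they also describe the equation over $\sN$. After substituting the given arguments, these polynomials vanish identically in $\bar k$.
\end{proof}

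\section{Overlaps of Nested Loops}

We first remove term arguments. Replace a call $F(\bar t;\bar p;m)$ by a call of a new symbol, whose body has $\bar t$ in place of $\bar y$ and which takes the numeric arguments of $\bar t$ as extra parameters. Doing this recursively, innermost calls first, produces a finite system. Each schematic letter likewise becomes a symbol with numeric parameters. The new symbols are abbreviations, so all expressions and derivations translate back.

Give each letter symbol and loop symbol a positive \emph{rank}, greater than the ranks of the symbols in its side terms or body. The rank of an expression is the largest rank in it, or $0$ if there is none.

An \emph{item} is a letter or a call with numeric arguments in $\sN$, and a \emph{word} is a finite product of items. Throughout, $K$ is a countable subfield of $\sQ$. A \emph{$K$-word} or \emph{$K$-term} has all its numeric arguments in $K\cap\sN$. Equality refers to values. Every relation $\approx$ that we derive for such expressions will, by its construction, also be a true equality. To \emph{unroll} a call is to split off finitely many iterations by (D2).

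\subsection{Rays and Blocks}

Fix a loop symbol $F$ and parameters $\bar p$ in $\sN$. The context $B_F(\bar p,i)$ is the $i$-th \emph{block}, and $\lambda_F(i)$ is its length. Unless all blocks are empty, their concatenation is a \emph{ray}, also denoted by $F$. We write $F(i)$ for the product of the first $i$ blocks and $F[i,j]$ for the product of blocks $i,\dots,j-1$.

Lengths of items are nondecreasing in every numeric argument. In particular, $\lambda_F$ is a nondecreasing polynomial, and only finitely many blocks of a ray are empty.

Two placed rays \emph{have the same end} if they coincide from some vertex on. They then coincide from every common vertex on. They \emph{overlap} if they share a path which contains infinitely many blocks of each.

\begin{lemma}\label{growth}
(a) Let $\varphi$ be a polynomial over $\sQ$ which is nonnegative and nondecreasing on the integers above some $c$. If $i$ is infinite and $k$ is finite, then $\varphi(i+k)=(1+o(1))\varphi(i)$.

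(b) If a segment $I$ of a ray contains infinitely many blocks, then every block meeting $I$ has length $o(|I|)$. Hence every subsegment of comparable length contains infinitely many blocks.
\end{lemma}
\begin{proof}
(a) Let $d$ bound the degree. At the points $\lfloor ei/(d+1)\rfloor$, $1\le e\le d+1$, the values of $\varphi$ lie in $[0,\varphi(i)]$. By interpolation, the coefficients of $y\mapsto\varphi(iy)$ are $O(\varphi(i))$. Evaluate at $y=1+k/i$.

(b) The last block meeting $I$ is a longest one. By (a), for every $h$ it is preceded within $I$ by $h$ blocks of almost the same length.
\end{proof}

Call a standard integer polynomial \emph{tame} if, for some $c$, replacing every variable $z$ by $z+c$ makes its coefficients nonnegative. A nonconstant tame polynomial is infinite at infinite arguments, and stays tame when a standard constant is subtracted. Tameness is preserved by substituting nonconstant tame polynomials into a tame one, and by substituting tame polynomials into one over $\N$.

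\begin{definition}
An \emph{$F$-expression} $P(i)$ is a product of items of rank below that of the ray $F$, whose arguments are tame polynomials in $i$ and in the infinite parameters of $F$. Finite parameters count as constants. The expression is \emph{small} if $|P(i)|=O(\lambda_F(i))$ for every infinite $i$.
\end{definition}

There are countably many $F$-expressions. For $i$ above a standard bound, their arguments lie in $\sN$ and are nondecreasing in $i$. So Lemma~\ref{growth}(a) applies to their lengths. The items of the blocks $i\pm h$ are small.

In the block $B_F(\bar p,i)$, recursively unroll every call whose number of iterations is a constant polynomial. For infinite $i$, the remaining calls have infinitely many iterations. The rays of the nonempty ones, placed where the calls occur, are the \emph{inner rays} $H_1(i),H_2(i),\dots$ of block $i$.

\begin{definition}
A ray is \emph{flat on} an infinite interval $J$ of infinite indices if, for some $e$, the inner rays $H_e(i)$ with $i\in J$ all have the same end. It is \emph{rigid} if it is flat on no such interval.
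\end{definition}

The ray $\mathsf S$ of Example~\ref{squares} is flat. The ray with blocks $\mathsf g^i\,\mathsf h(\mathsf a,\Box)$ is rigid.

Lemmas~\ref{anchor}--\ref{disagree} are proved by simultaneous induction on the largest rank $r$ involved, for all $K$ at once. Each proof uses the earlier lemmas at rank $r$ and any of these lemmas at ranks below $r$.

\begin{lemma}\label{anchor}
Let $F$ be a ray placed at $u$, and let $i$ be infinite. If an inner ray of block $i$ leaves $F$ within finitely many blocks, then it does so at a vertex $uF(i)P(i)$ with $P$ small.
\end{lemma}
\begin{proof}
Let $G(m)$ be a small call. If $m$ is constant, the items of its blocks are small. If $m$ is nonconstant, then $G(m-h)$ and the items of the blocks $h$ and $m\pm h$ of $G$ are small, by Lemma~\ref{growth}(a). In this case call the continuation $G[m,\infty)$ a \emph{tail}.

Let $U,V$ be products of small items, each possibly followed by a tail. Evaluate them at $i$, and suppose they have a first mismatch. We claim that their longest common prefix is the value of a product of small items. The lemma follows by taking for $U$ the tail of the inner call, and for $V$ the rest of block $i$ followed by finitely many further blocks.

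We use induction on the multiset of ranks of the factors of $U$ and $V$. Let the mismatch lie in the factors $I$ of $U$ and $I'$ of $V$. If either is a letter, the claim is clear. If the mismatch lies within the first finitely many blocks of one of them, replace that factor by those blocks and discard what follows. This decreases the multiset.

Otherwise both factors have infinitely many blocks before the mismatch. Say $I$ starts no later than $I'$. Their rays do not overlap, since by Lemma~\ref{overlap} they could not then separate. So infinitely many blocks of $I$ precede the start of $I'$, and some earlier item $E$ of $V$ covers infinitely many of them.

If $E$ does not overlap $I$, their common part lies within the last finitely many blocks of $E$. Unroll those blocks and choose a new $E$ among their items. The rank of $E$ drops, so eventually $V=V_1EV_2$, where $E$ overlaps $I$ and the multiset of $EV_2$ is at most that of the original $V$. By Lemma~\ref{overlap}, the tail $T$ of $E$ coincides with $I$ from the end of $E$ on. The common prefix is therefore $V_1E$ followed by the common prefix of $T$ and $V_2$. The pair $T,V_2$ has a smaller multiset, because $I$ has disappeared.
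\end{proof}

\subsection{Elimination of Flat Rays}

\begin{lemma}\label{flat}
Let the ray $F$ of rank $r$ be flat on $J$, as witnessed by the inner rays $H(i)$.
\begin{itemize}
\item[(a)] The rays $H(i)$, $i\in J$, have the same end as $F$.
\item[(b)] $F=XG$ for a word $X$ and a rigid ray $G$ of ranks below $r$, whose arguments are tame in the infinite parameters of $F$.
\item[(c)] If $b\in\sN$ and the parameters of $F$ lie in $K$, and $b\in K$, then $F(b)\approx Z$ for a $K$-word $Z$ of rank below $r$.
\end{itemize}
Statement (c) also holds if all blocks of $F$ are empty.
\end{lemma}
\begin{proof}
Let $K$ contain the parameters, and place $F$ at $1$.

\emph{Comparison with a fixed ray.} Apply (b) to $H(i)$ if it is not rigid. Thus for each $i\in J$ there is a rigid ray $G_i$, placed at $F(i)X(i)$, with the same end as $H(i)$. The arguments of $X(i)$ and $G_i$ are tame in $i$ and the infinite parameters of $F$. Fix one of these rays, call it $G'$, and let $v$ be its starting vertex. Each $G_i$ overlaps $G'$, so Lemma~\ref{overlap} gives
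\begin{equation}\label{ruler}
F(i)\,W(i,k)=v\,W'(k+Q(i))\quad\text{for all large }k.
\end{equation}
Here $Q(i)\in\sZ$, and
\begin{align*}
W(i,k)&=X(i)\,G_i(\alpha k+\rho)\,P(i,\alpha k+\rho),\\
W'(k)&=G'(\beta k+\rho')\,P'(\beta k+\rho'),
\end{align*}
with $\alpha,\beta,\rho,\rho'$ standard. The expression $W$ has rank below $r$, and its arguments are tame in $i$, $k$ and the infinite parameters of $F$.

The formal pair $(W,W')$ may depend on $i$, but there are only countably many such pairs. By saturation, finitely many serve all of $J$. Choose $i_1$ transcendental over $K$ with $i_1+\N\subseteq J$. Then one pair serves an infinite set $A\subseteq i_1+\N$. Fix this pair.

\emph{The shift $Q$ is polynomial.} Let $|W'(k)|$ have degree $e\geq1$ and leading coefficient $\gamma>0$. Take lengths in~(\ref{ruler}). Since $A$ is infinite,
$$|W(x,k)|=\gamma k^e+\gamma_1(x)k^{e-1}+\cdots$$
with $\gamma\in K$ and $\gamma_1\in K[x]$. Comparing the coefficients of $k^{e-1}$ shows that $Q-q$ is constant on $A$. Here $q\in K[x]$ is $\gamma_1/(e\gamma)$ if $e>1$, and $(\gamma_1(x)+|F(x)|)/\gamma$ if $e=1$.

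By interpolation on $A$, the nonconstant coefficients of $q$ lie in $\frac1M\sZ$ for some standard $M$. Choose $i,i+d\in A$ with $d$ a positive multiple of $M$. Then $D(x)=q(x+d)-q(x)$ is integer valued on $\sZ$. Equation~(\ref{ruler}) at $i$ and at $i+d$ gives
\begin{equation}\label{step}
W(x,k+D(x))=F[x,x+d]\,W(x+d,k)
\end{equation}
for $x=i$ and all large $k$. Take $k$ transcendental over $K(i)$. By Lemma~\ref{identity}, there is a $c$ such that~(\ref{step}) holds whenever $x,k,k+D(x)\ge c$.

For $x\ge c$ the length $|W(x,k)|$ is nondecreasing in $x$ and eventually strictly increasing in $k$. So~(\ref{step}) implies $D(x)\ge0$. Enlarge $c$ so that $G_x$ has a nonempty block for every $x\ge c$. This is possible because its block length is a nonzero polynomial that is monotone in $x$.

\emph{Conclusions.} Iterating~(\ref{step}) shows that $F[x,b]$ is a prefix of $W(x,k)$ for $c\le x\le b$, $b\equiv x\pmod d$ and all large $k$. Hence $F[x,\infty)=X(x)G_x$. The case $x=i$ gives (a). The case $x=c$ gives (b), after unrolling $F(c)$ and, if necessary, applying (b) to $G_c$.

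For (c), unroll if $b$ is finite. Otherwise choose a standard $a\ge c$ with $a\equiv b\pmod d$, and put
$$\Phi(y)=F(a+dy)\,W\bigl(a+dy,\ c+q(b)-q(a+dy)\bigr).$$
Take $y$ transcendental over $K$ with $0\le y<(b-a)/d$. The relevant case of~(\ref{step}) is a true equation between $K(y)$-words of rank below $r$. It is derivable by Lemma~\ref{cancel}, so $\Phi(y+1)\approx\Phi(y)$. Rule (D3) yields
$$F(a)\,W(a,c+q(b)-q(a))\approx F(b)\,W(b,c).$$
After unrolling $F(a)$, the left side and its suffix $W(b,c)$ are $K$-words of rank below $r$. Cancelling this suffix by Lemma~\ref{cancel} gives $Z$.

If all blocks are empty, then $F[y,y+1]\approx\Box$ for transcendental $y$ by Lemma~\ref{cancel}, and (D3) gives $F(b)\approx\Box$.
\end{proof}

\subsection{The Overlap Lemma}

\begin{lemma}\label{overlap}
Let the rays $F$ and $G$, placed at $u$ and $v$, overlap on a path $I$. Then they have the same end.

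If both are rigid, there are moreover a small $F$-expression $P$, a small $G$-expression $P'$, standard $\alpha,\beta,c>0$, and a line
$$\Lambda=\{(i^\circ+\alpha y,\ j^\circ+\beta y): y\in\sZ\},$$
where $i^\circ,j^\circ$ are infinite indices of blocks in $I$. For all $(i,j)\in\Lambda$ with $i,j\ge c$:
\begin{itemize}
\item[(a)] $uF(i)P(i)=vG(j)P'(j)$;
\item[(b)] $vG(j)$ lies on $F$, within $c$ blocks of $uF(i)$;
\item[(c)] $\lambda_F(i)$ and $\lambda_G(j)$ are comparable if $i,j$ are infinite.
\end{itemize}
\end{lemma}
\begin{proof}
Use a secondary induction on the sum of the two ranks. Call a block \emph{central} if it lies in $I$ and its distances from both ends of $I$ are comparable to $|I|$. By Lemma~\ref{growth}(b), a central block has infinitely many blocks of each ray on both sides within $I$, and its neighbours are central.

Suppose $F$ is flat on an interval containing a central index $i$. By Lemma~\ref{flat}(a), an inner ray of block $i$ coincides with $F$ from its start on. This ray overlaps $G$ and has smaller rank than $F$. By induction $G$ has the same end. The same argument applies with $F$ and $G$ exchanged. We may thus assume that neither ray is flat on such an interval, as is the case when both are rigid. Under this assumption we prove (a)--(c). Statement (b) then shows that the ends agree.

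\emph{Step 1: there is no finer ray.} Let $i$ be a central index of $F$, and let $H$ be either $G$ or an inner ray of block $i$. We claim that $H$ cannot both have infinitely many blocks within blocks $i,i+1$ of $F$ and follow $F$ through all blocks $i+h$.

Otherwise $\lambda=\lambda_F(i)$ is infinite. By Lemma~\ref{growth}, the blocks of $H$ meeting any block $i+h$ have length $o(\lambda)$. Some call in the unrolled block $i$ has length comparable to $\lambda$; let $H_e(i)$ be its ray. By Lemma~\ref{growth}(a), the corresponding call in block $i+h$ also has length comparable to $\lambda$. Thus $H_e(i+h)$ overlaps $H$ for every $h\ge1$, and by induction has the same end. By overspill, $F$ is flat on an interval starting at $i+1$. This is a contradiction.

The claim and its symmetric version have two consequences. Central blocks of $F$ and $G$ which meet have comparable lengths. Also, every inner ray of a central block leaves its ray within finitely many blocks.

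\emph{Step 2: common vertices.} For each central $i$ we find a central $j$ and small $P,P'$ satisfying (a).

If $\lambda_F(i)$ is finite, the nearby unrolled blocks of $G$ consist of letters and empty calls. Take $P$ empty, and let $P'$ be the prefix of a block of $G$ which ends at $uF(i)$.

If $\lambda_F(i)$ is infinite, take a call of comparable length in the unrolled block $i$. This block meets finitely many blocks of $G$. So the call shares a path of comparable length with a call in some unrolled block $j$ of $G$. By Lemma~\ref{growth}(b) the two inner rays overlap, so they coincide from there on. By Step 1 they leave $F$ and $G$ within finitely many blocks. They do so at the same vertex, because $F$ and $G$ agree there. Lemma~\ref{anchor} gives $P$ and $P'$.

\emph{Step 3: the line.} By saturation, finitely many pairs $(P,P')$ serve all blocks $i$ in the middle third of $I$, with $j$ in the middle half. Hence one pair serves infinitely many indices $i$ at finite distance from each other. Since $P$ and $P'$ are small, the corresponding $j$ are also at finite distance from each other. Take lengths in (a) for two solutions $(i,j)$ and $(i',j')$. Lemma~\ref{growth}(a) gives
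$$(i'-i)\lambda_F(i)=(j'-j)\lambda_G(j)+o(\lambda_F(i)).$$
So $(i'-i)/(j'-j)$ is the standard part of $\lambda_G(j)/\lambda_F(i)$, which is positive and the same for all these solutions. They therefore lie on a line $\Lambda$ as in the statement. Use one solution to eliminate $u^{-1}v$ from (a). Lemma~\ref{identity} then extends (a) to all points of $\Lambda$ above a standard bound.

Now let $(i,j)\in\Lambda$ have infinite coordinates. Taking lengths in (a) at this point and the next gives $\alpha\lambda_F(i)=(1+o(1))\beta\lambda_G(j)$, which is (c). Put
$$\delta=|P(i)|+|P'(j)|+\lambda_F(i)=O(\lambda_F(i)).$$
For every $h$, the paths $F[i-\alpha h,i+\alpha h]$ and $G[j-\beta h,j+\beta h]$ have corresponding endpoints within distance $2\delta$, by (a) and Lemma~\ref{growth}(a). In a tree, the first path then contains every vertex of the second that is farther than $2\delta$ from its endpoints. For large standard $h$ this includes $vG(j)$. So $vG(j)$ lies on $F$, within finitely many blocks of $uF(i)$. Thus (b) holds for every infinite value of $c$, and by underspill for a standard one.
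\end{proof}

By underspill, the first assertion has the following standard form.

\begin{corollary}
For every finite system of loops without term arguments there is a number $h$ such that, whatever their parameters, two rays which agree along $h$ consecutive blocks of each agree forever afterwards.
\end{corollary}

\section{A Decision Procedure for Nested Loops}

\subsection{Cancellation and Disagreement}

The \emph{remainders} of two words are what is left of them after their longest common suffix is deleted.

\begin{lemma}\label{cancel}
The remainders of $K$-words $U,V$ are given by $K$-words $U',V'$, of ranks at most those of $U,V$ respectively, such that $UV^{-1}\approx U'V'^{-1}$. If $U=V$, then $U\approx V$.
\end{lemma}
\begin{proof}
An empty $K$-word is $\approx\Box$: its calls either have finitely many iterations and can be unrolled, or have only empty blocks and fall under Lemma~\ref{flat}(c). So the second assertion follows from the first.

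At ranks below $r$ the lemma has this consequence:
\begin{itemize}
\item[$(*)$] every true equation $YY'^{-1}=ZZ'^{-1}$ between $K$-words is derivable.
\end{itemize}
Indeed, cancel on each side. The resulting fractions are reduced in the free group, so their numerators agree and their denominators agree.

A \emph{stub} is a $K$-word which is a letter, the empty product, or of the form $F(i)A$. In the last case $F$ must be rigid, $A$ must have smaller rank than $F$, and $F(i)A$ must be a prefix of some $F(i+h)$. By Lemma~\ref{flat}(c), every $K$-word is derivably a product of stubs of no greater rank.

We show that the remainders of two products of stubs arise by deleting final stubs and shortening the last one left, to a stub of the same ray. We use a secondary induction on the sum of the ranks. It suffices to treat two single stubs $S,T$. For products, cancel the two last stubs; either a mismatch is found, or one of them disappears and we repeat.

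Two equal letters are derivably equal, by Lemma~\ref{disagree} for their side terms. Two different letters need no cancellation. Two cases remain, up to symmetry.

\emph{Case 1: $S=F(i)A$, and the common suffix contains only finitely many blocks of $F$.} Choose $h$ such that $h=i$ or $A_1=F[i-h,i]A$ is longer than the common suffix. The word $A_1$ has smaller rank than $F$. Induction gives remainders $A_1',T'$ for the pair $A_1,T$. Then $F(i-h)A_1'$ and $T'$ are the required stubs.

\emph{Case 2: $S=F(i)A$ and $T=G(j)A'$, and the common suffix contains infinitely many blocks of both rays.} Place the stubs so that $uS=vT$, and apply Lemma~\ref{overlap} to the common suffix.

Choose $(i_1,j_1)\in\Lambda$ with $j-j_1$ finite. Its coordinates are infinite, since those of $(i^\circ,j^\circ)$ are. By parts (b) and (c) of that lemma, $i-i_1$ is finite too. Moving back finitely many steps along $\Lambda$, we may assume $i_1\le i$ and $j_1\le j$. In particular $i_1,j_1\in K$. Let $(i_0,j_0)$ be the first point of $\Lambda$ with both coordinates at least $c$. One of its coordinates is finite, so both lie in $K$.

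By Lemma~\ref{overlap}(b), $vG(j_0)=uF(i_0-c)Z$ for a prefix $Z$ of $F[i_0-c,i_0+c]$. By Lemma~\ref{overlap}(a),
$$F[i_0-c,i_0]\,P(i_0)=Z\,P'(j_0).$$
Cancellation below rank $r$ makes $Z$ a $K$-word of smaller rank than $F$, and makes this equation derivable. The stubs $S_0=F(i_0-c)Z$ and $T_0=G(j_0)$ end at the same vertex, and the rays coincide from there to $uS$. So $S_0,T_0$ have the same remainders as $S,T$. They fall under Case 1, because $i_0$ or $j_0$ is finite.

It remains to derive $ST^{-1}\approx S_0T_0^{-1}$. With $x=i_0+\alpha y$ and $x'=j_0+\beta y$, put
$$\Phi(y)=F(x)\,P(x)\,P'(x')^{-1}\,G(x')^{-1}.$$
We have just seen that $\Phi(0)\approx S_0T_0^{-1}$. Take $y\in\sN$ transcendental over $K$. After unrolling, and cancelling the outer calls, the true equation $\Phi(y+1)=\Phi(y)$ has the form $(*)$ over $K(y)$. So it is derivable. In the same way $\Phi(y_1)\approx ST^{-1}$, where $y_1=(i_1-i_0)/\alpha$. Rule (D3) completes the derivation.
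\end{proof}

We use two kinds of steps on equations:
\begin{itemize}
\item[(S1)] replace $aU\unif bV$ by $aU'\unif bV'$ if $UV^{-1}\approx U'V'^{-1}$;
\item[(S2)] replace one side by a derivably equal term.
\end{itemize}

\begin{lemma}\label{disagree}
Let $s,t$ be $K$-terms. If $s=t$, then $s\approx t$. Otherwise (S1), (S2) and decomposition transform $s\unif t$ into an equivalent system of equations between $K$-terms, one of which displays different head symbols on its two sides.
\end{lemma}
\begin{proof}
Use a secondary induction on the sum of the ranks. Write $s=aU$ and $t=bV$, and pass to $s'=aU'$ and $t'=bV'$ by Lemma~\ref{cancel}. Since $U'^{-1}U\approx V'^{-1}V$, the relation $s'\approx t'$ implies $s\approx t$.

The last block of a nonempty call is nonempty, by monotonicity. So deleting empty items and unrolling last blocks exposes the last letter of a nonempty $K$-word. If a remainder is empty, or the last letters have different function symbols, we are done. Otherwise the last letters are different letters with the same function symbol, and we decompose.

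If their holes are in the same position, some pair of side terms differs. Then $s\ne t$, and induction applies to that pair. If their holes are in different positions, every pair of corresponding arguments contains a side term, and so has a smaller sum of ranks. Induction applies to all these pairs and gives both assertions.
\end{proof}

This completes the simultaneous induction.

\subsection{The Procedure}

We return to the original syntax with term arguments, in which substitution for an unknown is a syntactic operation. A \emph{run over $K$} is a finite sequence of systems of equations, obtained by (S1), (S2) and the usual unification rules, which ends in failure or in a solved form. The steps (S1) and (S2) are accompanied by their derivations. For an equation $x\unif t$, the number of occurrences of $x$ in $t$ is an element of $K$, by Lemma~\ref{sound}. We may eliminate $x$ if this element is zero. The occurs check fails the run if it is nonzero and $t$ has the form $f(\dots)$.

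\begin{proposition}\label{runs}
Every equation between $K$-terms has a run over $K$ whose systems consist of $K$-terms. This run correctly reports failure or yields an m.g.u.
\end{proposition}
\begin{proof}
If all unsolved equations are true, Lemma~\ref{disagree} allows us to delete them. Otherwise it produces a clash or an equation $x\unif t$ with $t\ne x$. The latter either fails the occurs check or eliminates an unknown. Substitution again gives $K$-terms, to which the lemma applies after term arguments have been removed anew. There are finitely many unknowns, so the process stops. Each step preserves the set of unifiers.
\end{proof}

\begin{theorem}\label{main}
Let $s\unif t$ be a schematic unification problem over nested linear loops, with one parameter $n$ and finitely many unknowns. One can compute numbers $N$ and $M\geq1$ and, for each residue $\rho$ modulo $M$, one of the following:
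\begin{itemize}
\item the verdict that no instance with $n\ge N$ and $n\equiv\rho$ is unifiable;
\item a substitution schema $\sigma_\rho$ such that $\sigma_\rho(n)$ is an m.g.u.\ of instance $n$ whenever $n\ge N$ and $n\equiv\rho$.
\end{itemize}
The schemata use only the given loop symbols, with numeric arguments in $\Q[n]$. In particular, all instances are unifiable iff the first $N+M$ are, and this is decidable.
\end{theorem}
\begin{proof}
Consider runs over the rational function field $\Q(n)$ whose systems have only polynomials as numeric arguments. Such runs can be enumerated. Call a run \emph{valid at $n$} if all these arguments take natural values at $n$ and, in case it ends with an occurs check, the number of occurrences is nonzero at $n$. The set of $n$ at which a run is valid is ultimately periodic, and a threshold and a period can be computed.

If a run is valid at $n\in\N$, its result is correct for instance $n$. To see this, assign arbitrary first-order terms to the unknowns. By Lemma~\ref{sound}, each derivation gives identities between series with polynomial coefficients, and these may be evaluated at $n$. Contexts act bijectively on series, and series determine terms. Hence (S1) and (S2) preserve the unifiers of instance $n$. The other rules are the usual ones.

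Now let $\nu\in\sN$ be infinite. It is transcendental over $\Q$, so Proposition~\ref{runs} with $K=\Q(\nu)$ gives a run over $\Q(n)$ whose systems have natural arguments at $\nu$. These arguments are polynomials. Indeed, write one of them as a polynomial plus a proper fraction. At $\nu$ the fraction is infinitesimal and lies in $\frac1h\sZ$ for some $h$, so it is zero.

Thus every infinite $\nu$ has a valid run. Apply saturation to the cover of $\sN$ by the validity sets and the standard initial segments. It follows that finitely many runs are valid, between them, at all but finitely many $n\in\N$.

The algorithm enumerates runs until their validity sets have a cofinite union, which is a decidable condition. It takes a common period $M$ and a common threshold $N$. For each residue it outputs the result of a run that is valid on that class. The instances below $N$ are ordinary first-order problems.
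\end{proof}

\begin{example}
The problem $x\mathsf g^{2n}\unif\mathsf a\mathsf g^{n^2}$ is solved by cancelling $\mathsf g^{2n}$. This run is valid exactly when $n^2-2n\ge0$, and yields $x\mapsto\mathsf a\mathsf g^{n^2-2n}$. Only instance $1$ remains, and it is not unifiable. In Example~\ref{squares}, rule (D3) derives $\mathsf L(0;p)\,\mathsf L(p;m)\approx\mathsf L(0;p+m)$ and then $\mathsf S(m)\approx\mathsf L(0;m^2)$. One step (S1) now gives the m.g.u.
\end{example}

\begin{theorem}\label{several}
Consider schematic unification problems over nested linear loops with finitely many unknowns and any number of parameters.
\begin{itemize}
\item[(a)] Each problem has a finite set of substitution schemata over its own loop symbols, such that every unifiable instance has the value of one of them as an m.g.u.
\item[(b)] It is decidable whether the two sides are equal in all instances. Hence one can check a proposed unifier whose numeric arguments are polynomials over $\N$.
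\end{itemize}
\end{theorem}
\begin{proof}
(a) For $\bar\nu\in\sN^d$, apply Proposition~\ref{runs} with $K=\Q(\bar\nu)$. If instance $\bar\nu$ is unifiable, some substitution schema is defined at $\bar\nu$ and gives an m.g.u. There are countably many schemata, so saturation applies.

(b) Inequality in some instance is recursively enumerable. If all instances are equal, then by transfer so is the instance at an algebraically independent $\bar\nu\in\sN^d$. Lemma~\ref{disagree} gives $s\approx t$ over $\Q(\bar n)$. Conversely, by Lemma~\ref{sound}, such a derivation proves equality of all instances. So equality is recursively enumerable as well.
\end{proof}

Part (b) also allows the proposed unifier to instantiate a whole variable class by a rule $x_p\mapsto t(p)$, since the result is again a schematic term. We do not claim that the set in (a) is computable when there are several parameters.

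\section{Conclusion and Future Work}

For linear loops with one parameter and finitely many unknowns, nesting does not obstruct schematic unification. Unifiability is decidable at every nesting depth, and the most general unifiers can be written with the loops already present in the problem. The reason is that a loop either regroups one of its own inner loops, or is rigid. Two overlapping rigid loops advance in a fixed rational ratio, so the point at which two terms disagree always has a polynomial description. By Proposition~\ref{limits}, neither the restriction on parameters nor the restriction on unknowns can be dropped from the decidability result.

Our termination argument gives no complexity bound. An explicit bound on the overlap needed in Lemma~\ref{overlap} would be a first step towards one, and towards using the procedure in the calculi of~\cite{CLL,LL}. It also remains open whether Theorem~\ref{main} extends to loops which use the preceding result several times, or to mutual recursion. Terms can then have exponential size, and Lemma~\ref{sound} no longer holds as stated.

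\begin{thebibliography}{19}
\bibitem{CLL} D.~M. Cerna, A.~Leitsch, and A.~Lolic, ``Schematic refutations of formula schemata,'' \emph{J. Autom. Reason.}, vol.~65, 2021.
\bibitem{CLLunif} D.~M. Cerna, A.~Leitsch, and A.~Lolic, ``On the unification of term schemata,'' in \emph{UNIF}, 2020.
\bibitem{LL} A.~Leitsch and A.~Lolic, ``Herbrand's theorem in refutation schemata,'' arXiv:2402.13905, 2024.
\bibitem{Cerna} D.~M. Cerna, ``A special case of schematic syntactic unification,'' in \emph{SYNASC}, 2021. arXiv:2201.10298.
\bibitem{Cerna2} D.~M. Cerna, ``Schematic unification,'' arXiv:2306.09152, 2023.
\bibitem{Comon} H.~Comon, ``On unification of terms with integer exponents,'' \emph{Math. Systems Theory}, vol.~28, 1995.
\bibitem{Salzer} G.~Salzer, ``The unification of infinite sets of terms and its applications,'' in \emph{LPAR}, 1992.
\bibitem{HG} M.~Hermann and R.~Galbav\'y, ``Unification of infinite sets of terms schematized by primal grammars,'' \emph{Theor. Comput. Sci.}, vol.~176, 1997.
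\bibitem{Smith} T.~Smith, ``A characterization of morphic words with polynomial growth,'' arXiv:1903.09905, 2019.
\bibitem{Boj} M.~Boja\'nczyk, ``Polyregular functions,'' arXiv:1810.08760, 2018.
\bibitem{GGS} A.~Gasc\'on, G.~Godoy, and M.~Schmidt-Schau{\ss}, ``Unification and matching on compressed terms,'' \emph{ACM Trans. Comput. Log.}, vol.~12, 2011.
\bibitem{Lyndon} R.~C. Lyndon, ``Groups with parametric exponents,'' \emph{Trans. Amer. Math. Soc.}, vol.~96, 1960.
\bibitem{MRS} A.~Myasnikov, V.~Remeslennikov, and D.~Serbin, ``Regular free length functions on Lyndon's free $\mathbb Z[t]$-group $F^{\mathbb Z[t]}$,'' \emph{Contemp. Math.}, vol.~378, 2005.
\bibitem{FW} N.~J. Fine and H.~S. Wilf, ``Uniqueness theorems for periodic functions,'' \emph{Proc. Amer. Math. Soc.}, vol.~16, 1965.
\bibitem{AL} M.~H. Albert and J.~Lawrence, ``A proof of Ehrenfeucht's conjecture,'' \emph{Theor. Comput. Sci.}, vol.~41, 1985.
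\bibitem{BS} F.~Baader and W.~Snyder, ``Unification theory,'' in \emph{Handbook of Automated Reasoning}. Elsevier, 2001.
\bibitem{MKS} W.~Magnus, A.~Karrass, and D.~Solitar, \emph{Combinatorial Group Theory}. Interscience, 1966, ch.~5.
\bibitem{Gold} R.~Goldblatt, \emph{Lectures on the Hyperreals}. Springer, 1998.
\bibitem{Mat} Y.~Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\end{thebibliography}

\end{document}
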